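\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{The Price of Independent Cuts in Tree-Based Private Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the random tree behind the private $k$-median algorithm of Cohen-Addad et al.\ (KDD 2022), in which the coordinates take turns and every cell is cut at its own random point of the middle third. This tree has been analyzed as if it were a randomly shifted quadtree. We show that it obeys different laws, and we determine them. In every fixed dimension $d\ge2$, two points at distance $\delta$ have expected tree distance $\Theta(\delta^\theta)$, where $\theta\approx0.949$. The stated $O(d^{3/2}\log n)$ approximation ratio fails for this tree, already for $k=d=2$. For $2\le k\le n^{o(1)}$ the true ratio is $n^{\gamma+o(1)}$ in expectation, with $\gamma\approx0.054$. If also $k\to\infty$, the ratio achieved with high probability is $\exp((\chi+o(1))\sqrt{\ln n\ln k})$, with $\chi\approx0.465$.

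The private counts are much more useful than the tree metric. With no further access to the data, they give a $(1+\alpha)$-coreset for $k$-median and $k$-means, with additive error $k\,\mathrm{polylog}\,n$, in every dimension $d\le37$. This fails by a polynomial factor in every dimension $d\ge38$. Finally, cutting the longest side of each cell gives the original algorithm a ratio of $O(d\log n)$.
\end{abstract}

\section{Introduction}
Random hierarchical partitions are a basic tool in geometric clustering. One splits space recursively, measures the distance between two points by the diameter of the smallest cell containing both, and solves the problem exactly on the resulting tree. For a randomly shifted quadtree, distances grow by a logarithmic factor in expectation~\cite{HarPeled}, and the $k$-median solution inherits this factor. Analogous embeddings exist for all finite metrics~\cite{Bartal,FRT}.

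\paragraph{Private Clustering.}
The method is well suited to differential privacy~\cite{DworkRoth}, because the partition does not depend on the data and only the cell counts need protection. Cohen-Addad et al.~\cite{Source} use it to obtain a private $k$-median algorithm that runs on millions of points. They add Laplace noise to the counts, stop splitting when a noisy count is small, and run a dynamic program on what remains. Their Theorem~1 gives an expected approximation ratio of $O(d^{3/2}\log n)$.

Their tree, however, does not come from shifting a grid. The coordinates are visited cyclically, and each cell draws a fresh cut from the middle third of its current side. This is a natural rule, since it is local and the same at every cell. The analysis in~\cite{Source} takes over the distortion bound of the shifted grid. We ask what the rule itself provides:
\begin{center}
\emph{When every cell draws its own cut, how good is the tree for clustering?}
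\end{center}

\paragraph{Previous Work.}
Constant-factor private algorithms for $k$-median and $k$-means are known by other methods~\cite{GKM,CEMNZ,DHS}, and our negative results do not concern them. Work on private counting in trees~\cite{PrivTree,GKKMW,Lumberjack} reduces the noise but does not address the distortion. Private coresets go back to Feldman et al.~\cite{FFKN}. The leaves of a private tree are known to summarize the data well when its cells have a controlled shape, as for net trees~\cite{CGKM} and midpoint cuts~\cite{He}. For shifted quadtrees, polynomial distortion is known for \emph{squared} distances (see~\cite[Appendix A]{CWZ}), and it cannot occur for the distances themselves.

The closest precedent for our work is in the analysis of $k$-d trees. Flajolet and Puech~\cite{FP} showed that partial match queries in random $k$-d trees have a larger exponent than in perfectly balanced ones. Devroye, Jabbour and Zamora-Cura~\cite{DJZ} traced this to elongated cells and removed the loss by cutting the longest side. Moments of side lengths also govern the bias of purely random forests~\cite{AG}, and Guha et al.~\cite{GMRS} preserve $\ell_1$ distances by choosing the coordinate in proportion to its extent. We use the standard tagged-fragment and change-of-measure techniques of fragmentation theory~\cite{Bertoin}. We know of no earlier determination of the distortion, the clustering ratio or the coreset quality of the cyclic tree with independent cuts.

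\paragraph{Our Results and Techniques.}
A short calculation shows where the difference comes from. After $i$ cuts, a coordinate is divided into $2^i$ intervals, so two points at distance $\delta$ are separated with probability about $2^i\delta$. What they pay is the length of the cell in \emph{another} coordinate. A point is more likely to fall on the longer side of a cut, so this length has mean about $(14/27)^i$, instead of $2^{-i}$. Each scale therefore costs $28/27$ times more than the previous one, whereas in a shifted grid all scales cost the same.

Our first result makes this exact. The expected tree distance is within constant factors of $\|p-q\|^\theta$, where $\theta\approx0.949$ solves an explicit equation (Theorem~\ref{thm:stretch}). No other distribution of the cuts in the middle third avoids polynomial distortion.

A poor embedding could still produce good centers, so we next analyze the Euclidean cost of the output. For $2\le k\le n^{o(1)}$ we find the exact exponent of the expected ratio. When also $k\to\infty$, we find the ratio that holds with high probability, including the constant in its exponent (Theorem~\ref{thm:ratio}). Both exceed every power of $\log n$. In the hard instances, the tree spends two centers on a tight pair and leaves a distant group unserved. This also happens without noise, so better private counters cannot help.

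Third, we show that counts already released on this tree can be put to better use. If $d\le37$, every weighted point set that agrees with them up to the noise is a $(1+\alpha)$-coreset, for both $k$-median and $k$-means and for every $k$. Post-processing thus replaces the polynomial ratio by essentially the ratio of any non-private algorithm, at no cost in privacy. If $d\ge38$, even the leaves with their exact weights fail to be a coreset (Theorem~\ref{thm:coreset}). The proof charges an elongated cell either to a point inside it or to its volume, and a single potential function pays for both cases up to the critical dimension.

Finally, the longest-side rule of~\cite{DJZ} repairs the algorithm in every dimension (Theorem~\ref{thm:repair}). The approach of~\cite{Source} is therefore sound once the tree is changed. Our results are asymptotic and do not conflict with the experiments reported there: $n^{0.054}<3$ for $n\le10^8$.

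\section{Preliminaries}
\paragraph{Notations.}
For $z\in\{1,2\}$ let $\cost_z(P,S)=\sum_{p\in P}\dist(p,S)^z$, extended linearly to weighted sets. Its minimum over sets of at most $k$ centers is $\opt$. We take $z=1$ when $z$ is omitted.

We scale the root cell to $[0,1]^d$, which corresponds to $\Lambda=1/2$ in~\cite{Source}. A point is \emph{central} if it is within distance $1/4$ of the midpoint of the cube. An input is a multiset of $n$ central points; any input of~\cite{Source} becomes central when $\Lambda$ is doubled. Optimal centers can be taken in the convex hull of the input, so they are central too.

Except in Section~\ref{sec:repair}, we fix $d\ge2$, the privacy parameter $\eps\le1$ and the parameter $a$ below, and we assume that $n$ is large. The positive constants $c,C$ and those in asymptotic notation may depend on the fixed parameters.

\paragraph{Trees with independent cuts.}
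Let $0<a<1/2$. A cell at depth $di+j-1$, with $1\le j\le d$, is cut across coordinate $j$ at a fraction $U$ of its side. The fractions are independent and uniform in $[a,1-a]$. The tree of~\cite{Source} is the case $a=1/3$. A \emph{round} consists of $d$ levels, one for each coordinate. We write $\dist_T(p,q)$ for the diameter of the smallest cell containing $p$ and $q$, and set $\dist_T(p,p)=0$.

After $i$ rounds every side lies in $[a^i,(1-a)^i]$. A child has at least $a$ times the diameter of its parent. If $p,q$ share a cell whose $j$-th side, of length $L$, is about to be cut, then
\begin{equation}\label{eq:cut}
\Pr[\text{the cut separates $p$ and $q$}]\le\frac{|p_j-q_j|}{(1-2a)L}.
\end{equation}

\paragraph{Side lengths.}
Follow a point $x\in[0,1]$ in one coordinate. Let $L_i$ be the length of its interval after $i$ cuts, let $V_i=L_i/L_{i-1}$, and let $\xi_i\in[0,1]$ be its relative position in that interval. Write $\sP$ and $\sE$ for probability and expectation when $x$ is uniform. Under $\sP$, the position $\xi_i$ is uniform and independent of $V_1,\dots,V_i$. Hence the $V_i$ are independent copies of a variable $V$ with density $2v/(1-2a)$ on $[a,1-a]$. Put
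\[
W_i=V_1\cdots V_i,\qquad \varphi(s)=\sE[V^s],\qquad \mu=\sE[-\ln V],\qquad\sigma^2=\mathrm{Var}(\ln V).
\]
We have $\varphi(-1)=2$, so $1/2<\varphi(1)<1$ by Jensen's inequality. There is thus a unique $\theta\in(0,1)$ with
\[
\varphi(1)\,\varphi(-\theta)=1,\qquad\text{and we set}\qquad\gamma=\frac{1-\theta}{\theta},\qquad\chi=\frac{2\sigma}{\sqrt\mu}.
\]
For $a=1/3$,
\begin{equation}\label{eq:phi}
\varphi(s)=\frac{6\,(2^{s+2}-1)}{(s+2)\,3^{s+2}},\qquad\theta\approx0.949,\qquad\gamma\approx0.054,\qquad\chi\approx0.465.
\end{equation}
As $a\to0$, we have $\theta\to2/3$ and $\gamma\to1/2$.

Let $\sE_s$ denote expectation when the law of each $V_i$ is reweighted by $v^{-s}/\varphi(-s)$. For a bounded stopping time $N$ and a variable $X\ge0$ determined by $V_1,\dots,V_N$,
\begin{equation}\label{eq:tilt}
\sE\big[\varphi(-s)^{-N}X\big]=\sE_s\big[W_N^{\,s}X\big].
\end{equation}
We also use the moderate deviation theorem; see~\cite[Theorem 3.7.1]{DZ}.

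\begin{fact}\label{fact:md}
If $x\to\infty$ and $x=o(\sqrt i)$, then $\sP[\ln W_i<-i\mu-x\sigma\sqrt i]$ and $\sP[\ln W_i>-i\mu+x\sigma\sqrt i]$ both equal $\exp(-(1+o(1))x^2/2)$.
\end{fact}

After a constant number of cuts, a fixed point behaves like a uniform one.

\begin{lemma}\label{lem:mix}
There is a constant $i_1$ such that, for every $x\in[1/8,7/8]$, the law of $(V_{i_1+i},\xi_{i_1+i})_{i\ge1}$ lies between $c$ and $C$ times the law of $(V_i,\xi_i)_{i\ge1}$ under $\sP$.
\end{lemma}
\begin{proof}
The sequence is determined by $\xi_{i_1}$ and fresh cuts, so it suffices to show that $\xi_{i_1}$ has a density between $c$ and $C$. By symmetry let $x\le1/2$. The position $\xi_1$ is either $x/U$ or $1-(1-x)/(1-U)$. Both functions of $U$ are monotone, with derivative between $1/8$ and $a^{-2}$ in absolute value. So $\xi_1$ has density at most $C$. This bound persists at later steps, because the uniform law is stationary.

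Considering $U\in(1/2,1-a]$ shows that $\xi_1$ has density at least $c$ on an interval $A$ of length at least $c$. Choose a constant $t$ with $(1-a)^t\le|A|/4$. The next $t$ cuts can be generated by a random partition of $[0,1]$ into $2^t$ intervals, independent of $\xi_1$. The intervals contained in $A$ have total length at least $|A|/2$. Each contributes at least $c$ times its length to the density of $\xi_{1+t}$, everywhere on $[0,1]$. Take $i_1=1+t$.
\end{proof}

For $p\in[1/8,7/8]^d$, let $L^j_i$ be the $j$-th side of its cell after $i$ rounds, and put $W^j_i=L^j_{i_1+i}/L^j_{i_1}$. The $d$ coordinates evolve independently, and
\begin{equation}\label{eq:LW}
a^{i_1}W^j_i\le L^j_{i_1+i}\le W^j_i.
\end{equation}
By Lemma~\ref{lem:mix}, expectations of nonnegative functions of $W^1,\dots,W^d$ can be computed, up to constant factors, as if these were independent sequences with law $\sP$.

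\paragraph{The private algorithm.}
We recall Algorithms 1--3 of~\cite{Source}. Cells are \emph{explored} from the root. An explored cell $u$ of diameter greater than $1/(2n)$ receives the \emph{noisy count} $w(u)=|P\cap u|+\mathrm{Lap}(b)$, and its children are explored if $w(u)>2b$. Smaller explored cells receive $w(u)=0$ and are not split. The explored cells have depth at most $h=O(d\log(dn))$, and $b=\Theta(h/\eps)$. The constant in $b$ plays no role here; any $b\ge(h+1)/\eps$ makes the release $\eps$-differentially private by composition.

Explored cells that are not split are called \emph{leaves}. The dynamic program selects between $1$ and $k$ leaves so as to minimize $\sum_u w(u)\diam(u)$, where $u$ ranges over the maximal explored cells containing no selected leaf. It outputs the midpoints of the selected leaves.

For a nonempty set $S$ of centers, let $G(S)$ be the sum over $p\in P$ of the diameter of the largest cell that contains $p$ and no center. A point located at a center contributes $0$. The parent of such a cell contains a center, so
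\begin{equation}\label{eq:G}
a\cdot\cost(P,S)\le G(S)\le\sum_{p\in P}\min_{o\in S}\dist_T(p,o).
\end{equation}
Let $\eta=5b\ln n$, and let $\calN$ be the event that all noise variables drawn have absolute value at most $\eta$.

\begin{lemma}\label{lem:noise}
For every fixed tree and $d\le n$, we have $\Pr[\calN]\ge1-O(n^{-2})$. On $\calN$, the output $S$ satisfies
\[
G(S)\le\min_{|S'|\le k}G(S')+k\Gamma,\qquad\text{where }\Gamma=O(\sqrt d\,h\eta).
\]
In particular, $\Gamma=O(\log^3n)$ for fixed $d$ and $\eps$.
\end{lemma}
\begin{proof}
An empty cell is split with probability at most $e^{-2}/2$. As observed in~\cite{Source}, it therefore has $O(1)$ explored descendants in expectation, and $O(nh)$ cells are explored in expectation overall. The noise of a cell is independent of whether the cell is explored, and it exceeds $\eta$ in absolute value with probability $n^{-5}$. This proves the first claim.

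Given $S'$, let $F(S')$ be the objective of the dynamic program for the leaves containing its centers. The sum $F(S')$ has at most $kh$ terms. With true counts in place of $w$, it is the contribution to $G(S')$ of the points outside these leaves. On $\calN$, a leaf with a noisy count holds at most $2b+\eta$ points. Cells of diameter at most $1/(2n)$ contribute at most $1$ in total. Hence
\[
|F(S')-G(S')|\le k\sqrt d\,(h\eta+2b+\eta)+1
\]
for every $S'$. The output minimizes $F$, which gives the second claim.
\end{proof}

\section{The Distortion of the Tree}
The result of this section is that the tree embeds a power of the Euclidean distance.

\begin{theorem}\label{thm:stretch}
For all central points $p,q$,
\[
c\,\|p-q\|^\theta\le\E[\dist_T(p,q)]\le C\,\|p-q\|^\theta.
\]
\end{theorem}

\paragraph{Analysis.}
Both bounds reduce to one coordinate.

\begin{lemma}\label{lem:walk}
Let $0<\delta\le1$, and let $N$ be the first $i$ with $W_i<\delta$. Then
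\[
\sE\big[\varphi(1)^N\big]\ge(a\delta)^\theta
\qquad\text{and}\qquad
\sum_{i\ge0}\varphi(1)^i\,\sE\Big[\frac{\delta}{W_i}\mathbf 1\{W_i\ge\delta\}\Big]\le C\delta^\theta.
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:tilt} with $s=\theta$, so that $\varphi(-s)^{-1}=\varphi(1)$. The first expectation equals $\sE_\theta[W_N^\theta]$, and $W_N\ge a\delta$. The sum equals $\delta\,\sE_\theta\big[\sum_{i<N}W_i^{\theta-1}\big]$. Since $\theta<1$, consecutive terms grow by a factor of at least $(1-a)^{\theta-1}>1$. The last term is at most $\delta^{\theta-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stretch}]
Let $\delta_j=|p_j-q_j|$, and follow the cell of $p$. In round $i+1$ its diameter is at most $\sum_{j'}L^{j'}_i$, and it can contain $q$ only if $L^j_i\ge\delta_j$ for all $j$. By \eqref{eq:cut},
\[
\E[\dist_T(p,q)]\le C\sum_{j:\,\delta_j>0}\ \sum_{j'}\ \sum_{i\ge0}\E\Big[L^{j'}_i\,\frac{\delta_j}{L^j_i}\,\mathbf 1\{L^j_i\ge\delta_j\}\Big].
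\]
For $j'=j$ the inner sum is $O(\delta_j\log(2/\delta_j))=O(\delta_j^\theta)$. For $j'\ne j$, the first $i_1$ terms contribute $O(\delta_j)$. In the remaining terms we use independence, \eqref{eq:LW}, Lemma~\ref{lem:mix} and $\sE[W_i]=\varphi(1)^i$. They total $O(\delta_j^\theta)$ by Lemma~\ref{lem:walk}.

For the lower bound, take $j$ with $\delta_j\ge\|p-q\|/\sqrt d>0$, and any $j'\ne j$. Let $N$ be the first $i$ with $W^j_i<\delta_j$. After $i_1+N$ rounds the cell of $p$ no longer contains $q$, so $\dist_T(p,q)\ge a^{i_1}W^{j'}_N$. Since $N$ is independent of $W^{j'}$, the expectation is at least $c\,\sE[\varphi(1)^N]\ge c\,(a\delta_j)^\theta$.
\end{proof}

The loss does not depend on the cuts being uniform. Suppose that the fractions are drawn independently from any law on $[a,1-a]$ other than the constant $1/2$. Then $V$ is not constant and still has $\sE[1/V]=2$, so $\theta<1$. For a uniformly random $p$ and $q=p\pm\delta e_1$, the lower bound above applies with $i_1=0$. If the fraction is always $1/2$, arbitrarily close points on opposite sides of the first cut have tree distance $\sqrt d$.

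\section{The Approximation Ratio for $k$-Median}
We now determine the Euclidean cost of the centers that the algorithm returns.

\begin{theorem}\label{thm:ratio}
Let $k=k(n)$ satisfy $2\le k\le n^{o(1)}$, and let $S$ be the output of the algorithm.
\begin{enumerate}
\item[(a)] Every input has $\E[\cost(P,S)]\le Cn^\gamma\,\opt+Ck\log^3n$. For every $\gamma'<\gamma$ there is $\zeta>0$ such that, for all large $n$, some input has
\[
\E[\cost(P,S)]\ge n^{\gamma'}\opt+n^\zeta.
\]
\item[(b)] Suppose also that $k\to\infty$, and put $R(x)=\exp(x\sqrt{\ln n\ln k})$. If $x>\chi$, then on every input
\[
\cost(P,S)\le R(x)\,\opt+Ck\log^3n
\]
with probability $1-o(1)$. If $x<\chi$, there are $\zeta>0$ and inputs on which $\cost(P,S)\ge R(x)\,\opt+n^\zeta$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

For $a=1/3$ and $k=d=2$, part (a) contradicts the approximation bound of \cite[Theorem 1]{Source} for the tree defined there. The input in that case has only three distinct points.

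\paragraph{The hard instances.}
Place $k-1$ axis-parallel cubes $B_1,\dots,B_{k-1}$ of side $\Delta=1/(100dk)$ in a row, with gaps of $\Delta$, within distance $1/20$ of the midpoint of the root. Let $p^*$ be at distance $1/5$ from that midpoint. Choose $p_t\in B_t$ for each $t$. Given $\delta\le\Delta$ and $\ell\le1$, put
\[
q_t=p_t+\delta e_1,\qquad m=\Big\lfloor\frac n{2k}\Big\rfloor,\qquad m^*=\Big\lfloor\frac{am\ell}{2\sqrt d}\Big\rfloor.
\]
The input has $m$ copies of each $p_t$ and each $q_t$, and $m^*$ copies of $p^*$. Its remaining points are placed at $p_1$. The centers $p_1,\dots,p_{k-1},p^*$ show that $\opt\le km\delta$.

Let $i_0=O(\log k)$ be the least integer with $\sqrt d\,(1-a)^{i_0}\le\Delta/(4d)$, and let $u_t$ be the cell of $p_t$ after $i_0$ rounds. These cells are disjoint. Each has diameter at least $a^{i_0}=k^{-O(1)}$ and is at distance at least $1/10$ from $p^*$.

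Let $\calH$ be the event that $\dist_T(p_t,q_t)\le a^{i_0}/(2k)$ for all $t$. Cells of larger diameter occur only in the first $O(\log k)$ rounds, where all sides are at least $k^{-O(1)}$. Hence, by \eqref{eq:cut},
\begin{equation}\label{eq:H}
\Pr[\neg\calH]\le k^{O(1)}\delta.
\end{equation}

\begin{lemma}\label{lem:gadget}
Assume $am\ell>2k\Gamma$. If $\calN$ and $\calH$ hold and $\dist_T(p_t,q_t)\ge\ell$ for some $t$, then $\cost(P,S)\ge m^*/10$.
\end{lemma}
\begin{proof}
The assumptions give $q_t\in u_t$ for every $t$, and $k\Gamma<m\ell\le ma^{i_0}$. By \eqref{eq:G}, the centers $p_1,\dots,p_{k-1},p^*$ have $G$-value at most $ma^{i_0}/2$. Lemma~\ref{lem:noise} then gives $G(S)<2ma^{i_0}$, so every $u_t$ contains a center of $S$.

Suppose that some center lies outside all the $u_t$. Then each $u_t$ contains exactly one center. Take $t$ with $\dist_T(p_t,q_t)\ge\ell$. The smallest cell containing $p_t$ and $q_t$ lies in $u_t$, so one of its children has no center. That child has diameter at least $a\ell$ and contains $p_t$ or $q_t$. Move the outside center to this point.

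The move saves at least $am\ell$. It does not increase the contribution of any point in $u_1,\dots,u_{k-1}$, because each of these cells keeps its center. The copies of $p^*$ lose at most $m^*\sqrt d\le am\ell/2$. Thus $G$ decreases by more than $k\Gamma$, contradicting Lemma~\ref{lem:noise}. All centers therefore lie in the cells $u_t$, and each copy of $p^*$ pays at least $1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(a)]
Let $o_p$ be the optimal center nearest to $p$. On $\calN$, inequality \eqref{eq:G} and Lemma~\ref{lem:noise} give
\begin{equation}\label{eq:upper}
a\cdot\cost(P,S)\le\sum_{p\in P}\dist_T(p,o_p)+k\Gamma.
\end{equation}
The complement of $\calN$ contributes $O(1/n)$ to the expected cost. Every $\delta\ge0$ satisfies $\delta^\theta\le n^\gamma\delta+1/n$, as one sees by comparing $\delta$ with $n^{-1/\theta}$. The upper bound now follows from Theorem~\ref{thm:stretch}.

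For the lower bound, fix $\lambda\in(0,1)$, take $\delta=n^{-\lambda/\theta}$, and choose the $p_t$ arbitrarily. By Theorem~\ref{thm:stretch} and \eqref{eq:H},
\[
\E[\dist_T(p_1,q_1)\mathbf 1_{\calH}]\ge c\,\delta^\theta-k^{O(1)}\delta\ge\tfrac c2\,n^{-\lambda}.
\]
The tree distance lies in $[\delta,\sqrt d]$, which consists of $O(\log n)$ dyadic ranges. So there is $\ell\le1$ with
\[
\ell\cdot\Pr[\calH\text{ and }\dist_T(p_1,q_1)\ge\ell]\ge n^{-\lambda-o(1)}.
\]
Use this $\ell$ in the instance. Then $m\ell\ge n^{1-\lambda-o(1)}$, so Lemma~\ref{lem:gadget} applies. Since $\calN$ has probability at least $1/2$ for every tree, $\E[\cost(P,S)]\ge n^{1-\lambda-o(1)}$. On the other hand, $\opt\le n^{1-\lambda/\theta}=n^{1-\lambda}n^{-\lambda\gamma}$. It remains to choose $\lambda$ with $\lambda\gamma>\gamma'$, and $\zeta<1-\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(b)]
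\emph{Upper bound.} Fix $\lambda>1$ with $\lambda^{3/2}\chi<x$. Let $I=\lceil\lambda\ln n/\mu\rceil$ and $y=2\lambda\sigma\sqrt{I\ln k}$. For two independent sequences with law $\sP$, the process $\ln(W^j_i/W^{j'}_i)$ is a random walk with bounded symmetric steps of variance $2\sigma^2$. Apply Doob's inequality to its exponential, with parameter $y/(2\sigma^2I)=o(1)$. The walk exceeds $y$ within $I$ steps with probability at most
\[
\exp\Big(-(1-o(1))\frac{y^2}{4\sigma^2I}\Big)=k^{-\lambda^2+o(1)}.
\]
Hoeffding's inequality gives $\sP[W_I>1/n]\le n^{-\Omega(1)}$.

Call a cell \emph{regular} if it belongs to the first $i_1+I$ rounds and its sides are within a factor $Ce^y$ of each other. Apply Lemma~\ref{lem:mix} and a union bound over the $k$ optimal centers. With probability $1-o(1)$, all their cells in these rounds are regular, and the last ones have diameter at most $\sqrt d/n$.

Let $X_p=\dist_T(p,o_p)$ if the smallest cell containing $p$ and $o_p$ is regular, and $X_p=0$ otherwise. On the event above, $\dist_T(p,o_p)\le X_p+\sqrt d/n$. Summing \eqref{eq:cut} over the levels gives $\E[X_p]\le CIe^y\|p-o_p\|$. By Markov's inequality, $\sum_pX_p\le I^2e^y\,\opt$ with probability $1-o(1)$. Since $I^2e^y=R(\lambda^{3/2}\chi+o(1))$, the claim follows from \eqref{eq:upper}.

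\emph{Lower bound.} Fix $\lambda\in(0,1)$ with $\lambda^{3/2}\chi>x$, and set
\[
I=\lfloor\lambda\ln n/\mu\rfloor,\qquad y=\lambda\sigma\sqrt{I\ln k},\qquad\delta=e^{-I\mu-y},\qquad\ell=a^{i_0}e^{-I\mu+y}.
\]
Choose the $p_t\in B_t$ independently and uniformly. Given the first $i_0$ rounds of the tree, the events $u_t\subseteq B_t$ are independent. Each has probability at least $(1-1/(2d))^d\ge1/2$, so at least $k/4$ of them occur with probability $1-o(1)$.

Condition also on the cells $u_t$. Whenever $u_t\subseteq B_t$, the point $p_t$ is uniform in $u_t$. The later shrinking factors of these points therefore have law $\sP$, independently over points and coordinates. Consider the event that, over the next $I$ rounds, the first side is multiplied by less than $e^{-I\mu-y}$ and the second by more than $e^{-I\mu+y}$. By Fact~\ref{fact:md}, it has probability $k^{-\lambda^2+o(1)}$ for each such $t$. It thus occurs for some $t$ with probability $1-o(1)$. The resulting cell of $p_t$ is too narrow to contain $q_t$ and has diameter at least $\ell$, so $\dist_T(p_t,q_t)\ge\ell$.

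The events $\calN$ and $\calH$ have probability $1-o(1)$, and $m\ell=n^{1-\lambda+o(1)}$. Lemma~\ref{lem:gadget} gives $\cost(P,S)\ge cm\ell$, while
\[
\frac{cm\ell}{km\delta}=k^{-O(1)}e^{2y}=R(\lambda^{3/2}\chi-o(1)).
\]
This proves the bound for any $\zeta<1-\lambda$. By averaging, it holds with probability $1-o(1)$ for some fixed choice of the $p_t$.
\end{proof}

\section{Coresets for $k$-Median and $k$-Means}
We now keep the private release and discard the dynamic program. A set $P'\subseteq[0,1]^d$ with nonnegative weights is \emph{consistent} if its weight $P'(u)$ is within $\eta$ of $w(u)$ for every cell $u$ with a noisy count. Let $P^\circ$ be obtained by moving each input point to the midpoint of its leaf. On $\calN$, the set $P^\circ$ is consistent. A consistent set supported on the leaf midpoints can then be computed from the release by linear programming.

The quality of such sets is governed by the numbers
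\[
\kappa_{z,r}=\varphi(z)\,\varphi\Big(-\frac z{r+z}\Big)^{r},\qquad r=0,1,2,\dots
\]

\begin{theorem}\label{thm:coreset}
Let $z\in\{1,2\}$.
\begin{enumerate}
\item[(a)] Suppose that $\kappa_{z,r}<1$ for all $r<d$. For every input and every $\alpha\in(0,1/2]$ there is a random variable $Z\ge0$ such that, on $\calN$,
\[
|\cost_z(P',S)-\cost_z(P,S)|\le\alpha\,\cost_z(P,S)+Z
\]
for all consistent $P'$ and all nonempty $S\subseteq[0,1]^d$. For every $k$, it satisfies $\E[Z]\le\alpha\,\opt+k(\log n/\alpha)^{O(1)}$.
\item[(b)] Suppose that $\kappa_{z,r}>1$ for some $r<d$. Then there are $\zeta>0$, a point $o$ and arbitrarily large inputs with $\cost_z(P,\{o\})=O(1)$ and $\E[\cost_z(P^\circ,\{o\})]\ge n^\zeta$.
\item[(c)] For $a=1/3$ and both values of $z$, case (a) holds when $d\le37$, and case (b) holds when $d\ge38$.
\end{enumerate}
\end{theorem}

In case (a), run any non-private $A$-approximation on a consistent set. On $\calN$, its centers have cost at most $(A(1+\alpha)\opt+(A+1)Z)/(1-\alpha)$ on $P$. Outside $\calN$, any centers in the cube cost $O(n)$. For constant $A$, the expected cost is therefore
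\[
(1+O(\alpha))\,A\cdot\opt+k(\log n/\alpha)^{O(1)}.
\]
This is post-processing, so it can be repeated for both objectives and all $k$ with no further loss of privacy.

\subsection{Below the critical dimension}
The main step bounds the total size of the cells that a small cluster touches.

\begin{lemma}\label{lem:cube}
Suppose that $\kappa_{z,r}<1$ for all $r<d$. Let $X$ consist of $m$ central points in an axis-parallel cube $K$ of side $\rho\le1/16$. Then
\[
\E\Big[\sum_{u:\,u\cap X\ne\emptyset}\diam(u)^z\Big]\le C(m\rho^z+1).
\]
\end{lemma}
\begin{proof}
At the cost of a factor $2^d$, we consider only cells whose depth is a multiple of $d$. For such a cell $u$ with sides $L^1,\dots,L^d$, define the potential
\[
\psi(u)=\sum_{j=1}^d\ \sum_{J\subseteq\{1,\dots,d\}\setminus\{j\}}(L^j)^z\prod_{j'\in J}(L^{j'})^{-z/(|J|+z)}.
\]
By Lemma~\ref{lem:mix} and \eqref{eq:LW}, every $x\in[1/8,7/8]^d$ satisfies
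\begin{equation}\label{eq:psi}
\E\Big[\sum_{u\ni x}\psi(u)\Big]\le C\sum_{r<d}\sum_{i\ge0}\kappa_{z,r}^{\,i}=O(1).
\end{equation}

Cells with all sides at most $\rho$ contribute $O(\rho^z)$ for each point of $X$, by a geometric sum. Consider any other cell $u$ that meets $X$. Let $L>\rho$ be its longest side, so that $\diam(u)\le\sqrt d\,L$. Let $J$ be the set of coordinates whose sides are at most $\rho$, and put
\[
s=\frac z{|J|+z}\in(0,1],\qquad M=\prod_{j\in J}\frac\rho{L^j}.
\]
Since $s(|J|+z)=z$, the corresponding term of the potential gives
\[
\psi(u)\ge L^z\rho^{-z}(\rho^zM)^s.
\]

If $\rho^zM\ge1$, then $L^z\le\rho^z\psi(u)$. We charge $u$ to a point of $X$ inside it. By \eqref{eq:psi}, these cells contribute $O(m\rho^z)$ in expectation.

If $\rho^zM<1$, then $(\rho^zM)^s\ge\rho^zM$, so $L^z\le\psi(u)/M$. Let $K'\subseteq[1/8,7/8]^d$ be the cube of side $3\rho$ concentric with $K$. Because $u$ meets $K$, the set $u\cap K'$ has volume at least $\prod_j\min(L^j,\rho)=\rho^d/M$. The sum of $L^z$ over these cells is therefore at most
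\[
\rho^{-d}\int_{K'}\sum_{u\ni x}\psi(u)\,dx.
\]
Its expectation is $O(1)$ by \eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coreset}(a)]
Let $Y\ge1$ be the sum of $\diam(u)^z$ over the explored cells. Assume $\calN$, and let $P'$ be consistent. Then $|P(u)-P'(u)|\le2\eta$ for each cell with a noisy count.

Process the explored cells bottom-up. In each cell, match as much of the unmatched weight of $P$ as possible with unmatched weight of $P'$. This leaves weight $|P(u)-P'(u)|$ unmatched in $u$. If $\diam(u)>1/(2an)$, at most $2\eta$ is matched at $u$. Indeed, either $u$ is a leaf and $P(u)\le2b+\eta\le2\eta$, or both its children have noisy counts. The remaining cells match total weight at most $n$, at distances $O(1/n)$. Hence the weighted sum of $\|p-p'\|^z$ over matched pairs is $O(\eta Y)$. At most $2\eta$ remains unmatched at the root, and it changes any cost by $O(\eta)$.

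For $z\in\{1,2\}$ and every matched pair,
\[
|\dist(p',S)^z-\dist(p,S)^z|\le\alpha\,\dist(p,S)^z+\tfrac2\alpha\|p-p'\|^z.
\]
The claimed inequality therefore holds with $Z=C\eta Y/\alpha$.

To bound $\E[Y]$ we use exponential grids, as in~\cite{HM}. Group the points by their nearest optimal center $o_p$ and by the least power of two $R$ with $R\ge\max(\|p-o_p\|,1/n)$. There are $O(k\log n)$ groups. For $\beta\le1/16$, each group is covered by $O(\beta^{-d})$ cubes of side $\beta R$. Apply Lemma~\ref{lem:cube} to each cube. Empty explored cells cost only a further constant factor, since each maximal one has a nonempty parent and $O(1)$ explored descendants in expectation. Thus
\[
\E[Y]\le C\beta\,\opt+Ck\beta^{-d}\log n.
\]
Taking $\beta=c\alpha^2/\eta$ with $c$ small enough completes the proof.
\end{proof}

\subsection{Above the critical dimension}
The hard input is a small flat cluster. The tree separates its points from each other before locating them in the perpendicular direction.

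\begin{proof}[Proof of Theorem~\ref{thm:coreset}(b)]
We have $r\ge1$, because $\kappa_{z,0}=\varphi(z)<1$. Put $s=z/(r+z)$. By continuity there is $s'\in(0,s)$ with $\varphi(z)\varphi(-s')^r=1$. Fix $\lambda>1$ with $\lambda^2s'<s$.

Let $o=(5/8,1/2,\dots,1/2)$, let $n$ be an $r$-th power, and put $\omega=n^{-1/(rs)}$. The input is an $r$-dimensional cubic grid of $n$ points in coordinates $2,\dots,r+1$, with spacing $\omega$ and a corner at $o$. Its side is at most $\omega n^{1/r}=n^{-1/z}$, so $\cost_z(P,\{o\})=O(1)$.

Let $I=\lceil\lambda\ln(1/\omega)/\sE_{s'}[-\ln V]\rceil$. By the law of large numbers, $\omega^{\lambda^2}<W_I<\omega$ with probability at least $1/2$ under the reweighted law. Then \eqref{eq:tilt} gives
\[
\sP[W_I<\omega]\ge\tfrac12\,\varphi(-s')^I\,\omega^{\lambda^2s'}.
\]

Fix $p\in P$. Ignore for now the rule that stops at diameter $1/(2n)$, and let $D$ be the depth of the leaf of $p$. If sides $2,\dots,r+1$ are all shorter than $\omega$ after $i_1+I$ rounds, the cell contains only $p$. If that cell is reached, it is a leaf with probability at least $1/2$. By Lemma~\ref{lem:mix} and \eqref{eq:LW},
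\[
\Pr[D\le d(i_1+I)]\ge c\,\varphi(-s')^{rI}\omega^{r\lambda^2s'}=c\,\varphi(z)^{-I}\,n^{-\lambda^2s'/s}.
\]

All input points have the same first coordinate. The counts along the path of $p$, and hence $D$, are therefore independent of the cuts in coordinate $1$ along that path. After $t$ such cuts, the midpoint of the cell differs from $o$ by $L_t|\xi_t-1/2|$ in this coordinate. The $z$-th moment of this quantity is at least $c\,\varphi(z)^t$. For $t>i_1$ this follows from Lemma~\ref{lem:mix}, and for $t\le i_1$ it holds because $\xi_t\ne1/2$ almost surely. When $D\le d(i_1+I)$, the leaf has undergone $t\le i_1+I$ such cuts. So the expected contribution of $p$ to $\cost_z(P^\circ,\{o\})$ is at least $c\,n^{-\lambda^2s'/s}$.

Restoring the stopping rule affects only outcomes in which the contribution just counted is at most $n^{-z}$. Summing over $p$ gives $\E[\cost_z(P^\circ,\{o\})]\ge c\,n^{1-\lambda^2s'/s}-1$.
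\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coreset}(c)]
Let $a=1/3$ and $f(s)=\ln\varphi(-s)$. With $s=z/(r+z)$,
\[
\ln\kappa_{z,r}=\ln\varphi(z)+z(1-s)\frac{f(s)}s.
\]
The variable $-\ln V$ lies in $[\ln\frac32,\ln3]$. Hence $f(s)/s\ge\ln\frac32$. Also, $f''$ is the variance of $-\ln V$ under a reweighted law, so $f''\le(\ln2)^2/4<1/8$. It follows that $(f(s)/s)'=s^{-2}\int_0^stf''(t)\,dt\le1/16$. Therefore $(1-s)f(s)/s$ decreases on $(0,1]$, and $\kappa_{z,r}$ increases with $r$. Evaluating \eqref{eq:phi} gives the following values, to two significant digits.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $\ln\kappa_{z,36}$ & $\ln\kappa_{z,37}$\\
\midrule
$k$-median ($z=1$) & $-1.1\cdot10^{-4}$ & $+3.6\cdot10^{-4}$\\
$k$-means ($z=2$) & $-1.3\cdot10^{-3}$ & $+5.0\cdot10^{-4}$\\
\bottomrule
\end{tabular}
\end{center}
Thus $\kappa_{z,r}<1$ for $r\le36$, and $\kappa_{z,37}>1$.
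\end{proof}

\section{Restoring a Logarithmic Ratio}\label{sec:repair}
If the counts have not been released yet, it is enough to change which side is cut. The rule below is that of Devroye et al.~\cite{DJZ}, and the analysis is the usual one for quadtrees. In this section $a=1/3$ and all constants are absolute.

\begin{theorem}\label{thm:repair}
Let $d\le n$ and $\eps\le1$. If every cell is cut across a longest side and $b=(h+1)/\eps$, the algorithm is $\eps$-differentially private and
\[
\E[\cost(P,S)]\le O(d\log n)\cdot\opt+O(kd^{5/2}\log^3n/\eps).
\]
\end{theorem}
\begin{proof}
When a side of length $L$ is cut, the cell has diameter at most $\sqrt d\,L$. Along any path, each coordinate is therefore cut $O(\log n)$ times before the diameter drops to $1/(2n)$. So $h=O(d\log n)$, and privacy follows by composition over the levels. By \eqref{eq:cut}, a cut in coordinate $j$ contributes at most $3\sqrt d\,|p_j-q_j|$ to the expected tree distance. Hence
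\[
\E[\dist_T(p,q)]\le O(\sqrt d\log n)\,\|p-q\|_1+\frac1n\le O(d\log n)\,\|p-q\|+\frac1n.
\]
Lemma~\ref{lem:noise} and \eqref{eq:G} do not depend on the order of the coordinates, so \eqref{eq:upper} gives the result.
\end{proof}

\section{Conclusion}
Independent cuts in a cyclic order let the shape of a cell drift like a random walk. We determined the effect of this drift on the tree metric, on the $k$-median solution computed from it, and on the coreset formed by the leaves. For middle-third cuts, the first two lose a polynomial factor already in the plane, while the coreset survives exactly up to dimension $37$.

Theorem~\ref{thm:coreset}(b) concerns the leaves as a coreset, and it does not rule out other uses of the release. The cuts made in different cells of a flat cluster are independent measurements of its position. We leave open whether they can be combined into a constant-factor solution in every dimension.

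\begin{thebibliography}{99}
\bibitem{AG} S.~Arlot and R.~Genuer. Analysis of purely random forests bias. arXiv:1407.3939, 2014.
\bibitem{Bartal} Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In \emph{FOCS}, 1996.
\bibitem{Bertoin} J.~Bertoin. \emph{Random Fragmentation and Coagulation Processes}. Cambridge University Press, 2006.
\bibitem{CGKM} A.~Chang, B.~Ghazi, R.~Kumar, and P.~Manurangsi. Locally private $k$-means in one round. In \emph{ICML}, 2021.
\bibitem{Source} V.~Cohen-Addad, A.~Epasto, S.~Lattanzi, V.~Mirrokni, A.~Munoz, D.~Saulpic, C.~Schwiegelshohn, and S.~Vassilvitskii. Scalable differentially private clustering via hierarchically separated trees. In \emph{KDD}, 2022. arXiv:2206.08646.
\bibitem{CEMNZ} V.~Cohen-Addad, A.~Epasto, V.~Mirrokni, S.~Narayanan, and P.~Zhong. Near-optimal private and scalable $k$-clustering. In \emph{NeurIPS}, 2022.
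\bibitem{CWZ} V.~Cohen-Addad, D.~P. Woodruff, and S.~Zhou. Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space. In \emph{FOCS}, 2023. arXiv:2310.02882.
\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.
\bibitem{DJZ} L.~Devroye, J.~Jabbour, and C.~Zamora-Cura. Squarish $k$-d trees. \emph{SIAM Journal on Computing}, 30(5), 2000.
\bibitem{DHS} M.~Dupr\'e la Tour, M.~Henzinger, and D.~Saulpic. Making old things new: A unified algorithm for differentially private clustering. In \emph{ICML}, 2024.
\bibitem{DworkRoth} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.
\bibitem{FRT} J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. In \emph{STOC}, 2003.
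\bibitem{FFKN} D.~Feldman, A.~Fiat, H.~Kaplan, and K.~Nissim. Private coresets. In \emph{STOC}, 2009.
\bibitem{FP} P.~Flajolet and C.~Puech. Partial match retrieval of multidimensional data. \emph{Journal of the ACM}, 33(2), 1986.
\bibitem{GKKMW} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and K.~Wu. On differentially private counting on trees. In \emph{ICALP}, 2023.
\bibitem{GKM} B.~Ghazi, R.~Kumar, and P.~Manurangsi. Differentially private clustering: Tight approximation ratios. In \emph{NeurIPS}, 2020.
\bibitem{GMRS} S.~Guha, N.~Mishra, G.~Roy, and O.~Schrijvers. Robust random cut forest based anomaly detection on streams. In \emph{ICML}, 2016.
\bibitem{HarPeled} S.~Har-Peled. \emph{Geometric Approximation Algorithms}. American Mathematical Society, 2011.
\bibitem{HM} S.~Har-Peled and S.~Mazumdar. On coresets for $k$-means and $k$-median clustering. In \emph{STOC}, 2004.
\bibitem{He} Y.~He. Intrinsic-dimensional Wasserstein guarantees for private synthetic measures. arXiv:2609.17624, 2026.
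\bibitem{Lumberjack} C.~J. Lebeda, D.~Erb, T.~Cebere, and A.~Bellet. Lumberjack: Better differentially private random forests through heavy hitter detection in trees. arXiv:2605.22756, 2026.
\bibitem{PrivTree} J.~Zhang, X.~Xiao, and X.~Xie. PrivTree: A differentially private algorithm for hierarchical decompositions. In \emph{SIGMOD}, 2016.
\end{thebibliography}

\end{document}
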